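# A Set-Agreement Framework for Asynchronous Optimization: The Price of Sparsity without Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Lock-free algorithms are applied in much the same way to convex, cardinality-constrained and general non-convex problems. We show that these three classes need different amounts of synchronization. We study deterministic protocols with unbounded delays and unrestricted local computation. The workers hold objectives that may differ, possibly very little, and must output nearly the same solution for some mixture of them. Let $m$ be the least number for which the system solves $m$-set agreement. For example, $m=t+1$ for read/write memory with up to $t$ stalled workers.

**1)** Suppose the restricted condition number at sparsity level $mk^*$ is $\kappa$. The sparsity needed to match the best $k^*$-sparse objective value is exactly
$$\frac{m\kappa}{\kappa+m-1}\,k^*+m-1$$
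whenever $\kappa k^*/(\kappa+m-1)$ is an integer. Otherwise our upper and lower bounds differ by at most $m-1$. Below the lower bound, an error floor is unavoidable. **2)** Smooth strongly convex problems with a convex regularizer need only reads and writes. **3)** When all but one worker may stall, agreeing on an approximate stationary point of a smooth non-convex function is equivalent to consensus, already in dimension one.

**Keywords:** asynchronous optimization, cardinality constraint, set agreement, consensus, lower bounds

## 1. Introduction

Parallel learning algorithms try not to wait for slow workers, yet the workers must end up with one model. For a convex problem they can reconcile their models by averaging. The average of two sparse models, however, is less sparse, and the average of two stationary points need not be stationary. In this paper, we determine what this obstruction costs.

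**Asynchronous Optimization.** Gu et al. (2020) apply one lock-free template, based on $q$-memorization and coordinate-wise atomic updates, to three problem classes. For the cardinality constraint, their bound contains a term proportional to a squared restricted gradient at the sparse optimum. They call it the inherent error and attribute it to hard thresholding. Their analysis assumes a common objective and bounded delays. Other work studies how delays and worker speeds affect running time (Cheung et al., 2018; Tyurin et al., 2024; Jiang et al., 2026). We ask which solutions can be reached at all.

**Agreement.** Distributed computing measures the power of a system by the agreement problems it solves (Herlihy, 1991). In $m$-set agreement (Chaudhuri, 1993), the workers must narrow their proposals down to at most $m$ values. The case $m=1$ is consensus. We show that the smallest solvable $m$ governs the attainable sparsity.

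In our setting, worker $j$ holds a *view* $F_j$ of the objective, such as the empirical risk of the samples it has seen. A stalled worker's view may never become known. Following Su and Vaidya (2016), we therefore ask for a solution to some convex combination of the participating views.

### 1.1 Cardinality-Constrained Problems

The first problem is
$$\mathrm{OPT}(F)=\min\{F(x):x\in\mathbb R^n,\ \|x\|_0\le k^*\}. \tag{1}$$
As usual, the output may have $k\ge k^*$ nonzero entries. Table 1 lists representative guarantees.

**Table 1:** Sparsity guarantees. The last three rows concern our model.

| Reference | Setting | Sparsity | Error floor |
|---|---|---|---|
| Jain et al. (2014) | Sequential | $O(\kappa^2k^*)$ | No |
| Liu and Barber (2020); Axiotis and Sviridenko (2021) | Sequential | $O(\kappa k^*)$ | No |
| Li et al. (2016); Gu et al. (2020) | Bounded delay | $k>k^*$ | Yes |
| Averaging $m$ optimal candidates | Unbounded delay | $mk^*$ | No |
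| Theorem 5 | Unbounded delay | $\lceil\frac{m\kappa k^*}{\kappa+m-1}\rceil+m-1$ | No |
| Corollary 8 (global $\kappa$, convex subproblems) | Unbounded delay | $\lceil\kappa k^*\rceil+m-1$ | No |

A single worker needs $k>k^*$ only to save computation. In our setting it is necessary even with unlimited computation. Xu et al. (2012) found a related conflict between sparsity and statistical stability. Reductions from set agreement are also known for approximate agreement on graphs (Alistarh et al., 2021). We know of no earlier quantitative relation between sparsity, conditioning and synchronization.

### 1.2 Regularized Convex Problems

The second problem is $\min_x F(x)+h(x)$, with $F$ smooth and strongly convex and $h$ convex. Averaging suffices here. We use this simple fact, with an $\ell_1$ regularizer, to show that our lower bound on the error floor has the right order.

### 1.3 Smooth Non-Convex Problems

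The third problem is to find $x$ with $\|\nabla F(x)\|\le\varepsilon$. El-Mhamdi et al. (2021) and Attiya and Schiller (2023) obtain guarantees in expectation by repeated averaging. We consider guarantees that hold in every execution.

### 1.4 Contributions

All of the following concern deterministic protocols.

1. We give an asynchronous sparse merging algorithm (AsySM) and a lower bound for every system in our framework. They determine the optimal sparsity, for every approximation ratio, up to an additive $m-1$, and exactly under an integrality condition.
2. We show that an error floor is unavoidable below the lower bound. For globally $\mu$-strongly convex and $L$-smooth views, with $\kappa=L/\mu$ and $9\kappa k^*\le k<m$, the optimal floor has order $k^*\|\nabla F(x^*)\|_\infty^2/\mu$.
3. We prove that wait-free agreement on an approximate stationary point is equivalent to consensus.

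The lower bounds hold even when the gradients of all views are arbitrarily close.

### 1.5 Outline

Section 2 introduces the framework. Sections 3, 4 and 5 treat the three problem classes. Section 6 contains the proofs, and Section 7 concludes.

### 1.6 Notations

- $\|x\|$, $\|x\|_\infty$ and $\|x\|_0$ are the Euclidean norm, the maximum norm and the number of nonzero entries.
- Two vectors are *within $\eta$* if their distance in $\|\cdot\|_\infty$ is at most $\eta$.
- $e_i$ is a coordinate vector, $\mathbf 1_S$ is the indicator of $S$, and $\odot$ is the entrywise product.
- $F_w=\sum_jw_jF_j$ for a probability vector $w$.
- A coordinate is *fractional* if it lies in $(0,1)$. We set $0/0=0$.

## 2. Unified Synchronization Framework

In this section, we define the systems under study, their agreement number, and two subroutines.

### 2.1 Asynchronous Systems

A *system* has $p$ workers and a shared memory. The memory provides atomic read/write registers and possibly other deterministic objects, in any number of copies. A register can hold a real vector or a view. Local computation is exact and unrestricted.

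A scheduler interleaves the workers' steps arbitrarily and may stop at most $t\le p-1$ of them forever. The case $t=p-1$ is called *wait-free*. A *protocol* is a deterministic program in which every worker that is not stopped eventually outputs. Workers keep running earlier subroutines in the background, so protocols can be composed.

We use *atomic snapshots*, which read an entire array in one logical step. They can be implemented wait-free from registers (Afek et al., 1993a).

### 2.2 Agreement Number

**Definition 1** *In $m$-set agreement, each worker proposes a value and then decides a value that has already been proposed. At most $m$ distinct values may be decided. The agreement number of a system is the least $m$ for which such a protocol exists.*

From now on, $m$ denotes the agreement number. Table 2 gives its known values in standard systems. Our proofs use only Definition 1.

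**Table 2:** Agreement numbers of representative systems.

| System | $m$ | Source |
|---|---|---|
| Registers, $t$ stopped workers | $t+1$ | Chaudhuri (1993); Borowsky and Gafni (1993); Herlihy and Shavit (1999); Saks and Zaharoglou (2000) |
| Registers and fetch-and-add, wait-free | $\lceil p/2\rceil$ | Afek et al. (1993b); Herlihy and Rajsbaum (1994) |
| Compare-and-swap | $1$ | Herlihy (1991) |

The first row includes atomic additions that return no value: each worker can publish its running total, and a reader can sum a snapshot. It also covers message passing with $t<p/2$ (Attiya et al., 1995).

### 2.3 Two Subroutines

The following constructions are known as approximate agreement (Dolev et al., 1986) and simultaneous consensus (Afek et al., 2010).

**Lemma 2** *Every system has the following protocols.*

1. *$\mathrm{Avg}_\eta(v)$ takes vectors from a known bounded set. Each output is a convex combination of inputs submitted so far, and all outputs are within $\eta$. It uses only registers.*
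2. *$\mathrm{Rank}(v)$ returns a pair $(r,v_r)$, where $r\in\{1,\dots,m\}$ and $v_r$ is a submitted input. Workers that receive the same $r$ receive the same $v_r$.*

**Proof** For Avg, each worker repeatedly writes its vector into the array of the current round, takes a snapshot, and adopts the mean of what it sees. The first vector written in a round has weight at least $1/p$ in every mean. So each round multiplies the diameter by at most $1-1/p$, and $O(p\log(2+\mathrm{diameter}/\eta))$ rounds suffice.

For Rank, run $m$-set agreement, write the decision, and take a snapshot. Let $V$ be the set of distinct values seen. Return $(|V|,\min V)$ for a fixed total order. The sets $V$ are nested, so sets of equal size are equal. ∎

## 3. Asynchronous Sparse Merging Algorithm

In this section, we present AsySM for problem (1), and then give upper and lower bounds.

### 3.1 AsySM

We normalize all views by $F_j(0)=0$. Let $\mu\le L$ be the constants in Assumption 1 below, and let $\kappa=L/\mu$. Fix an approximation ratio $\alpha\in(0,1]$. The choice $\alpha=1$ asks for no error floor. Define
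$$\varphi(\pi)=\frac{\kappa\pi}{1+(\kappa-1)\pi},\qquad s=k^*\varphi(\alpha/m)=\frac{\alpha\kappa k^*}{m+\alpha(\kappa-1)}. \tag{2}$$
For $a\in\mathbb R^n$ and $\theta\in[0,1]^n$, define
$$\Psi_{w,a}(\theta)=F_w(a\odot\theta)+\frac L2\sum_i a_i^2\theta_i(1-\theta_i). \tag{3}$$

AsySM has three stages.

1. **Propose:** Compute sparse candidates and narrow them down to at most $m$.
2. **Relax:** Average the candidates and write the result as $a\odot\theta$, with $\sum_i\theta_i\le ms$.
3. **Round:** Make all but $m$ coordinates of $\theta$ integral, while keeping the workers close and nearly preserving (3).

The relaxation draws on Boolean relaxations (Pilanci et al., 2015) and Maurey's random sparsification (see Shalev-Shwartz et al., 2010). The rounding draws on pipage rounding (Ageev and Sviridenko, 2004) and on the radial projections used for cellular approximation in topology. The difficulty here is that nearby workers may round in opposite directions. We prevent this by giving each of the $m$ ranks its own coordinate on which to break ties.

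**Algorithm 1** AsySM, code for worker $j$

> **Input:** View $F_j$, ratio $\alpha$, accuracy $\eta$.
>
> 1. Publish $F_j$, and set $w^j\leftarrow\mathrm{Avg}_\eta(e_j)$.
> 2. Let $z$ minimize $F_{w^j}$ over $k^*$-sparse vectors. Set $(r,z_r)\leftarrow\mathrm{Rank}(z)$.
> 3. Set $(x,\pi)\leftarrow\mathrm{Avg}_\eta(\alpha z_r,\ \alpha\mathbf 1_{\mathrm{supp}(z_r)})$.
> 4. Set $\theta_i\leftarrow\varphi(\pi_i)$ and $\tilde a_i\leftarrow x_i/\theta_i$ for all $i$. Set $a^j\leftarrow\mathrm{Avg}_\eta(\tilde a)$.
> 5. Set $\theta\leftarrow\mathrm{Round}(\theta,\Psi_{w^j,a^j},K)$, where $K=\lceil ms\rceil$.
>
> **Output:** $a^j\odot\theta$.

Round has public tolerances $\varepsilon,\delta\in(0,1)$ and a Lipschitz bound $G\ge1$. Its parameters are
$$N=n+K,\qquad D=\frac{\varepsilon}{8GN^2},\qquad \delta_d=\min\{\delta,D^2\}\Big(\frac{D^3}{14m}\Big)^{d}. \tag{4}$$

**Algorithm 2** $\mathrm{Round}(\theta,\Psi_j,K)$

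> Append to $\theta$ another $K$ coordinates, each equal to $1-K^{-1}\sum_{i\le n}\theta_i$. The function $\Psi_j$ ignores them. Now $\theta$ lies in $P=\{y\in[0,1]^N:\sum_iy_i=K\}$.
>
> **For** $d=N,N-1,\dots,m+1$:
>
> If $\theta$ has fewer than $d$ fractional coordinates, make the three calls below with input $0$ and leave $\theta$ unchanged. Otherwise, let $S=\{i_1<\dots<i_d\}$ be its fractional coordinates, and put
> $$Q=\{y\in P:y_i=\theta_i\ \text{for } i\notin S\},\qquad Q^\circ=\{y\in Q:2D\le y_i\le1-2D\ \text{for } i\in S\}.$$
>
> 1. Submit a maximizer of $\Psi_j$ over $Q^\circ$ to $\mathrm{Avg}_{\delta_d}$. Let $c$ be the Euclidean projection of the result onto $Q^\circ$.
> 2. Set $(r,v)\leftarrow\mathrm{Rank}(\theta-c)$. Let $\sigma=1$ if $v_{i_r}\ge0$, and $\sigma=-1$ otherwise.
> 3. Set $u\leftarrow\mathrm{Avg}_{\delta_d}(\sigma e_r)\in\mathbb R^m$ and $\bar c\leftarrow c-D\sum_{\ell=1}^m u_\ell(e_{i_\ell}-e_{i_d})$.
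> 4. Replace $\theta$ by the last point of $Q$ on the ray from $\bar c$ through $\theta$.
>
> **Output:** The first $n$ coordinates of $\theta$.

### 3.2 Analysis of AsySM

#### 3.2.1 Preliminaries

**Assumption 1 (Restricted strong convexity and smoothness)** *Each view is differentiable, with $F_j(0)=0$ and $\|\nabla F_j(0)\|\le B$. Whenever $|\mathrm{supp}(x)\cup\mathrm{supp}(y)|\le mk^*$,*
$$\frac\mu2\|x-y\|^2\le F_j(x)-F_j(y)-\langle\nabla F_j(y),x-y\rangle\le\frac L2\|x-y\|^2 .$$

We say that Assumption 1 holds *globally* if these inequalities hold for all $x,y$. All parameters are known to the workers.

**Definition 3** *A protocol solves the sparse task with sparsity $k$ if, in every finite execution with at least one output, there is a probability vector $w$, supported on workers that have started, such that:*

1. *every output $x^j$ satisfies $\|x^j\|_0\le k$;*
2. *all outputs are within $\delta$;*
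3. *every output satisfies $F_w(x^j)\le\alpha\,\mathrm{OPT}(F_w)+\varepsilon$.*

*Let $k_{\min}$ be the least $k$ for which such a protocol exists under Assumption 1 for every $n$ and all $B,\varepsilon,\delta>0$.*

Since $\mathrm{OPT}(F_w)\le0$, the third condition asks for a fraction $\alpha$ of the best $k^*$-sparse decrease.

#### 3.2.2 Upper and Lower Bounds

**Lemma 4** *Let $K$ be a positive integer. Let $\Psi$ be concave on $[0,1]^n$ and $G$-Lipschitz for $\|\cdot\|_\infty$, and put $\eta_0=\delta_N/n$. Suppose worker $j$ has a continuous $\Psi_j$ with $|\Psi_j-\Psi|\le\eta_0$ and a point $\theta^j\in[0,1]^n$ with $\sum_i\theta_i^j\le K$. Suppose these points are within $\eta_0$.*

*Then the outputs $\hat\theta^j$ of Round are within $\delta$, and*
$$\|\hat\theta^j\|_0\le K+m-1,\qquad\Psi(\hat\theta^j)\le\Psi(\theta^j)+\varepsilon .$$

**Theorem 5** *Under Assumption 1, AsySM with sufficiently small internal tolerances solves the sparse task with sparsity $\lceil ms\rceil+m-1$. Thus*
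$$k_{\min}\le\lceil ms\rceil+m-1 .$$
*Each worker calls set agreement at most $n+\lceil ms\rceil$ times. Its number of other shared-memory operations is polynomial in $p,n,k^*$ and $\log(2+B+L+1/\mu+1/\varepsilon+1/\delta)$.*

**Theorem 6** *In every system,*
$$k_{\min}\ge\begin{cases}ms+m-1&\text{if $s$ is an integer},\\ m\lceil s\rceil&\text{otherwise}.\end{cases} \tag{5}$$
*This holds already for quadratic views in dimension $mk^*$ that satisfy Assumption 1 globally. For any $\eta'>0$, it remains true under the promise that the gradients of the views are everywhere within $\eta'$.*

**Remark 7** The two bounds coincide when $s$ is an integer, and always differ by at most $m-1$. Take $\alpha=1$, $\kappa=4$ and $k^*=100$ in a register system. Tolerating $0$, $1$, $4$ and $12$ stalled workers needs exactly $100$, $161$, $254$ and $337$ nonzero entries. Averaging the candidates would use up to $100$, $200$, $500$ and $1300$.

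Step 2 of Algorithm 1 is NP-hard in general. It can be avoided at the cost of a factor $1+(\kappa-1)/m$ in the leading term.

**Corollary 8** *If Assumption 1 holds globally, the sparse task with $\alpha=1$ can be solved with sparsity $\lceil\kappa k^*\rceil+m-1$ by a protocol whose local optimization problems are all convex.*

**Remark 9 (Scope)** The lower bound needs views that can differ. Workers with an identical, exactly known objective could all repeat the same computation. Theorem 6 therefore does not contradict results for a common objective and bounded delays.

Randomized protocols can solve consensus from registers with probability one (Aspnes and Herlihy, 1990), so the impossibility does not extend to them. Our reduction is black-box, however, and shows that they too must solve set agreement in order to beat (5).

## 4. Asynchronous Convex Optimization and the Inherent Error

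In this section, we show that convex problems need only registers, and we use this to locate the error floor. Write $x^*$ for a minimizer of (1) with $F=F_w$. A protocol has *floor constant $c$* if it satisfies Definition 3 with the third condition replaced by
$$F_w(x^j)-F_w(x^*)\le c\,\frac{k^*\|\nabla F_w(x^*)\|_\infty^2}{\mu}+\varepsilon. \tag{6}$$
We call $c$ *attainable* if such protocols exist for all $n,B,\varepsilon,\delta$.

**Theorem 10** *Let Assumption 1 hold globally. For any number of workers, the following can be done wait-free with registers alone.*

1. *For a known proper closed convex $h$, all workers can output points within $\delta$ of the minimizer of $F_w+h$, for a common mixture $w$ of participating workers.*
2. *Floor constant $2$ is attainable with sparsity $\lfloor9\kappa k^*\rfloor$.*

The second part uses the standard analysis of the Lasso (see Bickel et al., 2009).

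**Corollary 11** *Let Assumption 1 hold globally. If $k$ is below the bound (5) for $\alpha=1$, the attainable floor constants are bounded away from zero. If $k<m$, they are at least $1/2$. In particular, for $9\kappa k^*\le k<m$, their infimum lies in $[1/2,2]$.*

Sequential hard thresholding can avoid the floor altogether (Jain et al., 2014). In our model, every protocol with too little sparsity for its agreement number has a floor, whether or not it uses thresholding.

## 5. Asynchronous Smooth Non-Convex Optimization

In the *stationarity task*, the views have $1$-Lipschitz gradients and are bounded below. In every finite execution, the outputs must be within $\delta$ and satisfy $\|\nabla F_w(x^j)\|\le\varepsilon$, for some mixture $w$ of workers that have started.

**Theorem 12** *Consider a wait-free system and $\varepsilon,\delta\in(0,1/2]$. The stationarity task is solvable if and only if $m=1$. Necessity holds in dimension one, even under the promise that the derivatives of the views are everywhere within a given $\eta'>0$.*

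## 6. Proofs of the Main Results

We first prove the rounding lemma and the upper bounds. We then prove the sparse lower bound and the results of Sections 4 and 5.

### 6.1 Rounding

**Proof of Lemma 4** Fix a finite execution. We prove the following invariant by induction.

> At the start of round $d$, all points lie in $P$, have at most $d$ fractional coordinates, and are within $\delta_d$.

It holds for $d=N$, since padding multiplies distances by at most $n$. We also show that each round increases a worker's value of $\Psi$ by at most $\varepsilon/N$. If any round is executed, then $m<N$, and (4) gives $\delta_d\le D^2\le D/(4m)$.

Call a worker *active* if it has exactly $d$ fractional coordinates. We begin with two facts about an active worker.

First, its fractional coordinates sum to an integer between $1$ and $d-1$. Let $o\in Q$ have equal coordinates on $S$. These coordinates lie in $[1/N,1-1/N]$. Hence
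$$(1-2ND)y+2ND\,o\in Q^\circ\quad\text{for every }y\in Q. \tag{7}$$
In particular, $Q^\circ$ is nonempty.

Second, $\|u\|_1\le1$. Therefore $\bar c$ is within $D$ of $c$, lies in $Q$, and has its $S$-coordinates in $[D,1-D]$. Put
$$y=\theta-\bar c,\qquad\gamma=\max_{i\in S}\ \max\Big\{1-\frac{\theta_i}{\bar c_i},\ 1-\frac{1-\theta_i}{1-\bar c_i}\Big\}.$$
Then $\|y\|_\infty\le\gamma<1$. Provided $\gamma>0$, the new point is
$$\theta^+=\bar c+y/\gamma, \tag{8}$$
and it has at most $d-1$ fractional coordinates.

**Case 1: all workers that start round $d$ are active and have the same $Q$.**

The projection in Step 1 then has no effect. Workers with the same rank $r$ choose the same sign $\sigma_r$. So each worker obtains $u=\sum_r\lambda_r\sigma_re_r$ for some probability vector $\lambda$.

Choose $r$ with $\lambda_r\ge1/m$. The vector $v$ attached to rank $r$ is within $2\delta_d$ of this worker's $\theta-c$, and $\sigma_rv_{i_r}\ge0$. Since $d>m$, we have $i_r\ne i_d$. It follows that
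$$\gamma\ge\sigma_ry_{i_r}=\sigma_r(\theta-c)_{i_r}+D\lambda_r\ge\frac Dm-2\delta_d\ge\frac D{2m}. \tag{9}$$

Use primes for a second worker. We have
$$\|\bar c-\bar c'\|_\infty\le\delta_d+mD\delta_d\le2\delta_d,\qquad\|y-y'\|_\infty\le3\delta_d,$$
and
$$|\gamma-\gamma'|\le\frac{\delta_d}{D}+\frac{2\delta_d}{D^2}\le\frac{3\delta_d}{D^2}.$$
By (8), (9) and $\|y'\|_\infty\le\gamma'$,
$$\|\theta^+-\theta'^+\|_\infty\le2\delta_d+\frac{\|y-y'\|_\infty+|\gamma-\gamma'|}{\gamma}\le\frac{14m}{D^3}\,\delta_d=\delta_{d-1}.$$

We next bound the change in $\Psi$. By (7), each point submitted in Step 1 has value at least $\max_Q\Psi-2NDG-2\eta_0$. By concavity, so does $c$. Since $\eta_0\le GD$,
$$\Psi(\bar c)\ge\max_Q\Psi-(2N+3)GD\ge\max_Q\Psi-\varepsilon/N.$$
The point $\theta$ lies on the segment from $\bar c$ to $\theta^+$. Concavity gives
$$\Psi(\theta)\ge\min\{\Psi(\bar c),\Psi(\theta^+)\}\ge\Psi(\theta^+)-\varepsilon/N.$$

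**Case 2: Case 1 does not hold.**

Inactive workers do not move. Consider an active worker, with point $\theta$ and set $S$. Some other worker, with point $\theta'$, is inactive or has a different $Q$.

Suppose $\theta'$ were fractional on all of $S$. By the invariant it would be integral outside $S$, and it would agree with $\theta$ there because $\delta_d<1$. That worker would then be active with the same $Q$, a contradiction.

So some $\theta_i$ with $i\in S$ is within $\delta_d$ of $0$ or $1$. Hence $\gamma\ge1-\delta_d/D>0$, and
$$\|\theta^+-\theta\|_\infty=(1-\gamma)\frac{\|y\|_\infty}{\gamma}\le\frac{\delta_d}D\le D.$$
The new points are within $\delta_d(1+2/D)\le\delta_{d-1}$. Each value of $\Psi$ increases by at most $GD\le\varepsilon/N$.

This proves the invariant. At the end, each point has at most $m$ fractional coordinates. If it has none, it has $K$ nonzero coordinates. Otherwise the fractional coordinates sum to a positive integer, so at most $K-1$ coordinates equal $1$. In both cases at most $K+m-1$ are nonzero. There are at most $N$ rounds, so $\Psi$ increases by at most $\varepsilon$ in total. ∎

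### 6.2 AsySM

**Proof of Theorem 5** Fix a finite execution with at least one output. Let $w$ and $a$ be the first outputs of Avg in Steps 1 and 4. Write $F=F_w$ and $\Psi=\Psi_{w,a}$. Let $U$ be the union of the supports of the vectors $z_r$. Then $|U|\le mk^*$, so every mixture of views is $\mu$-strongly convex and $L$-smooth on $\mathbb R^U$.

*Boundedness.* Every $k^*$-sparse minimizer $z$ of a mixture has nonpositive value. Hence $\|z\|\le R:=2B/\mu$. In Step 4 we have $|x_i|\le R\pi_i\le R\theta_i$. So all vectors $\tilde a$ and $a^j$ are supported on $U$ and have entries in $[-R,R]$.

For coefficient vectors with these bounds on any fixed support of size at most $mk^*$, the function (3) is Lipschitz in each of $w$, $a$ and $\theta$. Let $G\ge1$ be a common Lipschitz bound for $\|\cdot\|_\infty$. It can be taken polynomial in $p,n,B,L,R$. Since $F_w(z)=\Psi_{w,z}(\mathbf 1)$, we get
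$$F(z_r)\le\mathrm{OPT}(F)+2G\eta. \tag{10}$$

*The budget.* A worker's output in Step 3 has the form
$$(x,\pi)=\alpha\sum_r\lambda_r\,(z_r,\mathbf 1_{\mathrm{supp}(z_r)})$$
for a probability vector $\lambda\in\mathbb R^m$. The function $\varphi$ is concave with $\varphi(0)=0$, hence subadditive. By subadditivity and Jensen's inequality,
$$\sum_i\theta_i\le k^*\sum_{r=1}^m\varphi(\alpha\lambda_r)\le mk^*\varphi(\alpha/m)=ms\le K.$$

*The value.* Let the random vector $Z$ equal $z_r$ with probability $\alpha\lambda_r$, and $0$ with probability $1-\alpha$. Then $\mathbb EZ=x$ and $\mathbb P(Z_i\ne0)=\pi_i$. By Cauchy–Schwarz, $\mathbb EZ_i^2\ge x_i^2/\pi_i$. Define
$$\Gamma_w(x,\pi)=F_w(x)+\frac\mu2\sum_i\Big(\frac{x_i^2}{\pi_i}-x_i^2\Big).$$
Strong convexity on $\mathbb R^U$ and (10) give
$$\Gamma_w(x,\pi)\le F(x)+\frac\mu2\mathbb E\|Z-x\|^2\le\mathbb EF(Z)\le\alpha\,\mathrm{OPT}(F)+2G\eta. \tag{11}$$
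For $\pi_i>0$, the definition of $\varphi$ yields $L(1/\theta_i-1)=\mu(1/\pi_i-1)$. Since $\tilde a\odot\theta=x$,
$$\Psi_{w,\tilde a}(\theta)=\Gamma_w(x,\pi). \tag{12}$$

The function $\varphi$ is $\kappa$-Lipschitz, so the workers' points $\theta^j$ are within $\kappa\eta$. The vector $a$ is a convex combination of their vectors $\tilde a$, and (3) is convex in $a\in\mathbb R^U$. Hence (11) and (12) imply
$$\Psi(\theta^j)\le\alpha\,\mathrm{OPT}(F)+(2+\kappa)G\eta\quad\text{for every }j. \tag{13}$$

*Rounding.* The function $F-\frac L2\|\cdot\|^2$ is concave on $\mathbb R^U$, and
$$\Psi(\theta)=F(a\odot\theta)-\frac L2\|a\odot\theta\|^2+\frac L2\sum_ia_i^2\theta_i.$$
So $\Psi$ is concave. Also $|\Psi_{w^j,a^j}-\Psi|\le2G\eta$.

We may assume $\varepsilon,\delta<1$. Run Round with tolerances $\varepsilon/2$ and $\delta/(2+2R)$, and let $\eta_0$ be as in Lemma 4. Choose
$$\eta=\frac{\min\{\eta_0,\ \varepsilon/2,\ \delta/2\}}{(3+\kappa)G}.$$
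Lemma 4 applies. The outputs $x^j=a^j\odot\hat\theta^j$ have at most $K+m-1$ nonzero entries and are within $\eta+\delta/2\le\delta$. By (3) and (13),
$$F(x^j)\le\Psi_{w,a^j}(\hat\theta^j)\le\Psi(\hat\theta^j)+G\eta\le\alpha\,\mathrm{OPT}(F)+\varepsilon.$$

There are at most $N$ calls to Rank and $O(N)$ calls to Avg. By (4), the logarithms of all inverse accuracies are polynomial in the stated parameters. The construction in Lemma 2 gives the operation count. ∎

**Proof of Corollary 8** Replace Steps 2 and 3 as follows. Worker $j$ minimizes $\Gamma_{w^j}$ over
$$X=\Big\{(x,\pi):\ \pi\in[0,1]^n,\ \sum_i\pi_i\le k^*,\ |x_i|\le R\pi_i\text{ for all }i\Big\},$$
and submits a minimizer to $\mathrm{Avg}_\eta$.

The function $\Gamma_w$ is continuous on the compact convex set $X$. It is convex because $F_w-\frac\mu2\|\cdot\|^2$ and $x_i^2/\pi_i$ are convex. At $(x^*,\mathbf 1_{\mathrm{supp}(x^*)})$ it equals $\mathrm{OPT}(F_w)$.

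Take $U=\{1,\dots,n\}$ and choose $G$ accordingly. Every output of Avg then satisfies $\Gamma_w(x,\pi)\le\mathrm{OPT}(F_w)+2G\eta$, which replaces (11). Moreover, $\sum_i\varphi(\pi_i)\le\kappa k^*$. The rest of the proof applies with $K=\lceil\kappa k^*\rceil$. The optimization problems in Round are concave maximizations and projections over polytopes. ∎

### 6.3 The Sparse Lower Bound

**Proof of Theorem 6** *The instances.* Split the $n=mk^*$ coordinates into blocks $I_1,\dots,I_m$ of size $k^*$. Write $T_r(x)=\sum_{i\in I_r}x_i$. For a probability vector $\lambda\in\mathbb R^m$, let
$$f_\lambda(x)=\frac L2\|x\|^2-\frac{L-\mu}{2k^*}\sum_rT_r(x)^2-\sum_r\lambda_rT_r(x).$$
The eigenvalues of the Hessian lie in $\{\mu,L\}$, so Assumption 1 holds globally with $B=\sqrt{k^*}$. Mixtures of these functions have the same form.

Define the strictly increasing function
$$g(b)=\frac{b}{\kappa(k^*-b)+b},\qquad 0\le b\le k^*.$$
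By (2), $g(s)=\alpha/m$. Suppose $x$ has $n_r\ge1$ nonzero entries in $I_r$. Their squared norm is at least $T_r^2/n_r$, so this block contributes at least
$$\frac{\mu T_r^2}{2k^*g(n_r)}-\lambda_rT_r.$$
Minimizing over $T_r$ and summing over the blocks gives
$$f_\lambda(x)\ge-\frac{k^*}{2\mu}\sum_r\lambda_r^2\,g(n_r). \tag{14}$$
We have $g(b)\le b/k^*$, and the point $(\lambda_r/\mu)\mathbf 1_{I_r}$ has value $-k^*\lambda_r^2/(2\mu)$. Therefore
$$\mathrm{OPT}(f_\lambda)=-\frac{k^*\|\lambda\|_\infty^2}{2\mu}\le-\frac{k^*}{2\mu m^2}. \tag{15}$$

*Thresholds.* If $s$ is an integer, take $b_1=s-1$ and $b_2=\dots=b_m=s$. Otherwise take $b_r=\lfloor s\rfloor$ for all $r$. In both cases,
$$\beta:=\sum_rg(b_r)<\alpha,$$
and $\sum_r(b_r+1)$ equals the right side of (5).

Call block $r$ *heavy* in $x$ if more than $b_r$ of its entries exceed $\delta$ in absolute value. We claim that, for sufficiently small $\varepsilon$ and $\delta$ independent of $\lambda$,
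$$f_\lambda(x)\le\alpha\,\mathrm{OPT}(f_\lambda)+\varepsilon\quad\Longrightarrow\quad\text{some block $r$ with $\lambda_r>0$ is heavy in $x$.} \tag{16}$$

To see this, take $\varepsilon,\delta\le1$. All such $x$ lie in a fixed ball. So setting the entries of magnitude at most $\delta$ to zero changes $f_\lambda$ by at most $C\delta$, with $C$ independent of $\lambda$. If no block with $\lambda_r>0$ is heavy, (14) and (15) show that the resulting vector has value at least $\beta\,\mathrm{OPT}(f_\lambda)$. This forces
$$(\alpha-\beta)\frac{k^*}{2\mu m^2}\le\varepsilon+C\delta,$$
which fails for small $\varepsilon$ and $\delta$. This proves (16).

*The reduction.* Fix such $\varepsilon$ and $\delta$. Suppose a protocol solves the sparse task with $k<\sum_r(b_r+1)$. A worker with proposal $v$ does the following.

1. Obtain $(r,v_r)\leftarrow\mathrm{Rank}(v)$, and write $v_r$ into register $M_r$.
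2. Obtain $\lambda^j\leftarrow\mathrm{Avg}_{\eta'}(e_r)$.
3. Run the supposed protocol with view $f_{\lambda^j}$, and obtain $x^j$.
4. Find a block $r'$ that is heavy in $x^j$ and for which $M_{r'}$ is nonempty. Decide the content of $M_{r'}$.

The gradients of the views in Step 3 are everywhere within $\eta'$.

Step 4 always succeeds. Indeed, apply Definition 3 to the execution up to the moment $x^j$ is output. The resulting mixture is some $f_\lambda$, and $\lambda_r>0$ only if $M_r$ has already been written. Now (16) supplies a suitable block.

Each register only ever receives one value, and this value was proposed. Suppose all $m$ blocks are chosen in Step 4. An entry exceeding $\delta$ in one output is nonzero in every output, because the outputs are within $\delta$. Every output would then have at least $\sum_r(b_r+1)>k$ nonzero entries, which is impossible.

So at most $m-1$ values are decided. For $m\ge2$ this contradicts the minimality of $m$. For $m=1$ it contradicts the success of Step 4. ∎

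### 6.4 Convex Problems and the Error Floor

**Proof of Theorem 10** Each worker publishes its view and computes $w^j\leftarrow\mathrm{Avg}_\eta(e_j)$. Let $w$ be the first output.

For the first part, let $x(w)$ minimize $F_w+h$. Fix $x_0$ and $\xi_0\in\partial h(x_0)$. Strong convexity gives $\mu\|x(w)-x_0\|\le B+L\|x_0\|+\|\xi_0\|$, so all minimizers lie in a known ball. It also gives
$$\mu\|x(w)-x(w')\|\le\|\nabla F_w(x(w'))-\nabla F_{w'}(x(w'))\|. \tag{17}$$
Thus $x(w)$ is Lipschitz in $w$ with a known constant. Worker $j$ outputs $x(w^j)$, and a small $\eta$ suffices.

For the second part, let $R=2B/\mu$ and define
$$\omega(w)=\min\{\|\nabla F_w(z)\|_\infty:\|z\|_0\le k^*,\ \|z\|\le R\},\qquad\nu(w)=2\omega(w)+\eta.$$
Now let $x(w)$ minimize $F_w+\nu(w)\|\cdot\|_1$. It has norm at most $R$. The function $\omega$ is Lipschitz in $w$, and (17) holds with the additional term $\sqrt n\,|\nu(w)-\nu(w')|$. So the outputs $x(w^j)$ are within $O(\eta)$ of $x(w)$, with a known constant. It remains to bound the sparsity and value of $x=x(w)$ for an arbitrary $w$. Write $F=F_w$ and $\nu=\nu(w)$.

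Let $z$ attain $\omega(w)$, and put $J=\langle\nabla F(x)-\nabla F(z),x-z\rangle$. Optimality gives $-\nabla F(x)\in\nu\,\partial\|x\|_1$, while $\|\nabla F(z)\|_\infty\le\nu/2$. So coordinates outside $\mathrm{supp}(z)$ contribute nonpositively to $J$, and
$$\mu\|x-z\|^2\le J\le\tfrac32\nu\sqrt{k^*}\,\|x-z\|.$$
Hence $J\le9\nu^2k^*/(4\mu)$. On $\mathrm{supp}(x)$, each entry of $\nabla F(x)-\nabla F(z)$ has magnitude at least $\nu/2$. By co-coercivity,
$$\frac{\nu^2}4\|x\|_0\le\|\nabla F(x)-\nabla F(z)\|^2\le LJ,$$
so $\|x\|_0\le9\kappa k^*$.

Finally, strong convexity of $F+\nu\|\cdot\|_1$ gives
$$F(x)-F(x^*)\le\nu\sqrt{k^*}\,\|x-x^*\|-\frac\mu2\|x-x^*\|^2\le\frac{k^*\nu^2}{2\mu}.$$
Since $\nu\le2\|\nabla F(x^*)\|_\infty+\eta$, a small $\eta$ yields (6) with $c=2$. ∎

**Proof of Corollary 11** Use the instances of Section 6.3. If $\kappa>1$, then $g(b)<b/k^*$ for $0<b<k^*$, so every sparse minimizer $x^*$ occupies a single block. If $\kappa=1$, the function is separable. In both cases the entries of $\nabla f_\lambda(x^*)$ lie in $\{0,-\lambda_1,\dots,-\lambda_m\}$.

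By (15), the guarantee (6) therefore implies
$$f_\lambda(x^j)\le(1-2c)\,\mathrm{OPT}(f_\lambda)+\varepsilon.$$
The proof of Theorem 6 rules this out whenever integers $b_r\in[0,k^*]$ satisfy $\sum_r(b_r+1)>k$ and $\beta=\sum_rg(b_r)<1-2c$. The thresholds chosen there for $\alpha=1$ give $c\ge(1-\beta)/2>0$. If $k<m$, take all $b_r=0$ to get $c\ge1/2$. The upper bound is Theorem 10. ∎

### 6.5 Non-Convex Problems

**Proof of Theorem 12** If $m=1$, each worker finds an $\varepsilon$-stationary point of its own view by gradient descent. Consensus selects one of these points.

Conversely, suppose the task is solvable. Let
$$\psi(x)=\begin{cases}x+2&x\le-1,\\-x&|x|\le1,\\x-2&x\ge1.\end{cases}$$
For $\lambda\in[-2,2]$, let $f_\lambda(x)=\int_0^x(\psi(y)-\lambda)\,dy$. These functions are bounded below and have $1$-Lipschitz derivatives.

*A duel between two workers.* Fix distinct workers $a$ and $b$. We construct a protocol that any workers may run, with two properties:

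- All participants name the same winner in $\{a,b\}$.
- If $a$ or $b$ finishes before anyone else starts, it wins.

Take a grid $-2=\lambda_0<\dots<\lambda_T=2$ that contains $0$ and has spacing at most $\eta'$. Let $y_i$ be the output of a worker running alone with view $f_{\lambda_i}$. Use worker $a$ for even $i$ and worker $b$ for odd $i$. These outputs exist because the protocol is wait-free. Stationarity gives $y_0<-1$ and $y_T>1$.

If a point is $\varepsilon$-stationary for some $\lambda\le0$, then $\psi\le1/2$ there, so its distance from $-1$ is at least $1/2$. Likewise, for $\lambda\ge0$, its distance from $1$ is at least $1/2$.

If the sequence $y_i$ has not crossed $-1$ by the time the grid reaches $0$, it must cross $1$ later. So there is an $i$ such that one of the following holds:

- $\lambda_{i+1}\le0$, and $y_i,y_{i+1}$ lie on opposite sides of $\zeta=-1$.
- $\lambda_i\ge0$, and $y_i,y_{i+1}$ lie on opposite sides of $\zeta=1$.

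Give $a$ and $b$ their respective views from this pair, and give everyone else the view of $a$. In any execution, all outputs are at distance at least $1/2$ from $\zeta$ and are within $\delta\le1/2$. They therefore lie on the same side of $\zeta$. The winner is the one of $a,b$ whose solo output lies on that side.

*From duels to consensus.* We use the argument of Afek et al. (2009) for safe consensus. We build consensus for each set $W$ of workers by induction on $|W|$. The case $|W|=1$ is trivial. Otherwise choose distinct $a,b\in W$, and let each worker do the following.

1. If it is not $b$, run consensus for $W\setminus\{b\}$ and write the result into register $M_a$.
2. If it is not $a$, run consensus for $W\setminus\{a\}$ and write the result into register $M_b$.
3. Run the duel, and decide the content of the winner's register.

Each register only ever receives one value, and this value was proposed. Suppose $a$ wins but a worker finds $M_a$ empty. Every worker other than $b$ writes $M_a$ before entering the duel. So the reader is $b$, and it finished the duel before anyone else started. Then $b$ wins, a contradiction. The case where $b$ wins is symmetric. All workers thus decide the same proposed value, and $m=1$. ∎

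## 7. Conclusion

We studied deterministic asynchronous optimization with unbounded delays and possibly different views of the objective. Smooth strongly convex problems with a convex regularizer need only registers. Wait-free non-convex stationarity needs consensus. Cardinality-constrained problems lie between the two: extra nonzero entries can substitute for synchronization, at the rate given by Theorems 5 and 6.

Two questions remain. The first is the exact value of $k_{\min}$ when $s$ is not an integer. The second is whether this sparsity can be combined with a linear speedup in gradient evaluations, which we have not addressed.
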